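# The Support Size of Mixture NPMLEs and the Fisher Length of the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of the number of atoms of the mixture NPMLE under a fixed finite mixture, for one-parameter exponential families with a log-concave carrier. The carrier may be continuous or, under a mild variance condition, integer-valued. The answer is the Fisher length of the sample, that is, its range after the variance-stabilizing transformation. This gives $\sqrt{\log n/\log\log n}$ atoms for Poisson mixtures, $\log\log n$ for geometric mixtures, $\sqrt{\log n}$ for Gaussian mixtures and $\log n$ for exponential mixtures. The upper bound rests on a distribution-free inequality for sample covariance matrices.

## 1 Introduction

The nonparametric maximum likelihood estimator (NPMLE) fits a mixture $p_G=\int p_\theta\,dG(\theta)$ without any restriction on the mixing distribution $G$ [KW56]. The fit is discrete [Lin83], so it also returns a number of components that nobody specified.

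For subgaussian data and a Gaussian kernel, Polyanskiy and Wu [PW20] bounded this number by $O_{\mathbb P}(\log n)$. They asked whether the bound is attained under a single Gaussian. The manuscript [SD26] shows that the number diverges under every finite Gaussian or nondegenerate finite Poisson mixture. In dimension one, its lower bounds are $\sqrt{\log n}/\log\log n$ and $\sqrt{\log n}/(\log\log n)^{3/2}$. The upper bounds recorded there are $\log n$ and $\log n/\log\log n$.

This leaves two questions: what is the true order, and which feature of the model sets it? We answer both with one formula, valid for a nonparametric class of kernels.

### Preliminaries and notation

Let $dx$ be Lebesgue measure on $\mathbb R$ (the *continuous case*) or counting measure on $\mathbb Z$ (the *lattice case*). A *log-concave exponential family* consists of the densities
$$p_\theta(x)=e^{\theta x-\psi(\theta)}\nu(x),\qquad \theta\in\Theta=\{\psi<\infty\}\ne\emptyset,$$
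where $\nu$ is a log-concave function or sequence whose support is an interval. Log-concave laws have exponential tails. Hence $\Theta$ is open, and $\psi'$ maps it onto the interior of the convex hull of the support. The variance function is defined by $V(\psi'(\theta))=\psi''(\theta)$.

In the lattice case we require the support to be $\mathbb N_0$ or $\mathbb Z$, and
$$\liminf_{|m|\to\infty}V(m)>0. \tag{1.1}$$
When the support is $\mathbb N_0$, we adjoin the parameter $\theta=-\infty$, representing the point mass at zero.

An NPMLE $\widehat G_n$ maximizes $\sum_i\log p_G(X_i)$ over probability measures. Equivalently, it maximizes $\sum_i\log p_G(X_i)-n|G|$ over finite measures, where $|G|$ is the total mass. All maximizers have the same fitted values, and so share the gradient function
$$D(\theta)=\frac1n\sum_{i=1}^n\frac{p_\theta(X_i)}{p_{\widehat G_n}(X_i)}.$$
We have $D\le1$, with equality on $\operatorname{supp}(\widehat G_n)$ [Lin83]. Every atom has its mean in $[\min_iX_i,\max_iX_i]$, because $D$ is strictly monotone beyond that range.

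We write $\mu(F)=\int F\,d\mu$. Positive constants $c,C$ never depend on $n$, and $A\asymp B$ means $cB\le A\le CB$.

### Log-concave exponential families

The *Fisher length of the sample* is
$$\Lambda_n=\int_{\min_iX_i}^{\max_iX_i}\frac{dm}{\sqrt{V(m)}}.$$

**Theorem 1.1.** *Fix a log-concave exponential family and a finitely supported mixing distribution $G_0\ne\delta_{-\infty}$. Let $X_1,\dots,X_n$ be i.i.d. with density $p_{G_0}$. For every $\alpha>0$ there is $C<\infty$ such that, for all large $n$, with probability at least $1-\alpha$ every NPMLE satisfies*
$$C^{-1}\Lambda_n\le|\operatorname{supp}(\widehat G_n)|\le C\Lambda_n.$$

The constant depends on the family, on $G_0$ and on $\alpha$. We do not identify a limiting constant.

**Corollary 1.2.** *In this setting the support size always diverges. In probability, its order is at least $\log\log n$ and at most $\log n$. For the classical families the exact orders are as follows.*

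| Family | $V(m)$ | Number of atoms |
|---|---|---|
| Negative binomial, $r\ge1$ (including geometric) | $m+m^2/r$ | $\log\log n$ |
| Hyperbolic secant | $1+m^2$ | $\log\log n$ |
| Poisson | $m$ | $\sqrt{\log n/\log\log n}$ |
| Gaussian | $1$ | $\sqrt{\log n}$ |
| Gamma, shape $r\ge1$ (including exponential) | $m^2/r$ | $\log n$ |

The proof cuts the parameter space into about $\Lambda_n$ cells, within each of which the normalized likelihood scores are strongly correlated. A positive proportion of the cells have a positive empirical score. Distant atoms cannot absorb such a score, so an atom must lie nearby. This gives the lower bound.

For the upper bound, finiteness of $G_0$ prevents the fitted density from falling appreciably below the truth. Up to a positive factor, $D-1$ is then the Laplace transform of sampling noise minus a positive measure. If the noise gives negative mass to the square of a low-degree polynomial, Rolle's theorem limits the zeros of $D-1$, whatever that positive measure is. Such a polynomial exists unless a sample covariance matrix dominates its mean. We show that this is exponentially unlikely for every underlying distribution. No Gaussian approximation is used here, so the argument also covers cells governed by a few extreme observations.

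### Related literature

We take two ideas from [SD26]: the extreme true component generates nearly orthogonal scores, and these scores should be truncated at the scale of the sample. That manuscript compares likelihood values, whereas we work with the optimality conditions.

Deterministic support bounds come from total positivity [LR93] and from Jensen's formula [PW20]. Han, Shen and Wu [HSW26] prove that the Gaussian NPMLE constrained to a cube has $O_{\mathbb P}(1)$ atoms under a finite mixture, in every dimension. They list other exponential families and the unconstrained estimator as further questions. Jiang [Jia26] obtains polylogarithmic bounds for a randomly reweighted NPMLE. Our Lemma 4.1 is a form of the local geometry of finite mixtures developed in [GvH14, ZV26].

Two classical results suggest the shape of the answer. The expected number of zeros of a Gaussian process is proportional to the length of an associated curve [EK95]. The Grenander estimator of a uniform density has order $\log n$ pieces [SA54].

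## 2 Zero Counting and Covariance Tools

This section collects the facts that do not involve mixtures. Lemmas 2.1 and 2.2 are standard (see [KS66] for the first). Lemma 2.3 drives the upper bound.

### 2.1 Rolle's Theorem and Log-Concavity

**Lemma 2.1.** *Let $F$ be smooth on an interval, and let $Q$ be a monic real-rooted polynomial of degree $N$.*

*(a) If $Q(\partial)F$ has no zero, then $F$ has at most $N$ zeros.*

*(b) If $N$ is even, $Q(\partial)F\ge0$, and $F$ vanishes at $N$ distinct points, then $F\ge0$ outside their convex hull.*

*(c) Let $\zeta$ be a compactly supported signed measure. If $q\mapsto\zeta(q^2)$ is not positive definite on polynomials of degree at most $J$, then $\zeta(q^2)\le0$ for some monic real-rooted $q$ of degree at most $J$.*

*Proof.* Since $(\partial-t)F=e^{tx}(e^{-tx}F)'$, each factor of $Q(\partial)$ removes at most one zero. This proves (a).

By the mean value theorem, each factor also preserves the existence of a negative value to the right of the retained zeros. To their left, it reverses the sign of such a value. Applying all $N$ factors proves (b).

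For (c), let $j$ be the first degree at which positive definiteness fails. Let $q$ be monic of degree $j$ and $\zeta$-orthogonal to all lower degrees. Then $\zeta(q^2)\le0$. If $q=((x-s)^2+t^2)q_1$ with $t\neq0$, then
$$0=\zeta(qq_1)=\zeta((x-s)^2q_1^2)+t^2\zeta(q_1^2)>0,$$
a contradiction. □

The *width* of a log-concave density $w$ with mode $x_0$ is $\sigma=1/w(x_0)$. In the lattice case $\sigma\ge1$.

**Lemma 2.2.** *(a) We have $\sigma w(x)\le e^{1-|x-x_0|/(4\sigma)}$. The width is comparable to the standard deviation in the continuous case, and to one plus the standard deviation in the lattice case.*

*(b) Let $\sigma_t$ be the width of the density proportional to $e^{tx}w(x)$. Then $\sigma_t\asymp\sigma$ for $|t|\le1/(8\sigma)$. Whenever $\sigma_t$ is defined, $1/\sigma_t\le C(1/\sigma+|t|)$.*

*(c) Suppose $w$ has mean $m$ and standard deviation at least $c\sigma$. Then both sets $\{\pm(x-m)\ge c_0\sigma\}$ have mass at least $c_0$, for some $c_0=c_0(c)>0$. If $m$ belongs to the support, then $w(x)\le Cw(m)e^{-|x-m|/(4\sigma)}$.*

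*Proof.* The set $\{w\ge w(x_0)/e\}$ has measure at most $e\sigma$. Thus $w$ drops by a factor $e$ within distance $4\sigma$ of $x_0$, and log-concavity gives the tail bound. Together with $w\le1/\sigma$, this gives the comparisons in (a) and the first claim of (b). For the second claim, either $1/\sigma_t\le8|t|$, or the first claim applies to the reverse tilt.

In (c), the fourth central moment is at most $C\sigma^4$. Hence $\mathbb E(X-m)_+=\mathbb E(X-m)_-\ge c\sigma$, and Paley–Zygmund gives the mass bounds. By (a), there are then points on both sides of $m$ where $w\ge c/\sigma$. So $w(m)\ge c/\sigma$, while $|m-x_0|\le C\sigma$. □

### 2.2 Sample Covariances Rarely Dominate Their Mean

We use Wu's inequality [Wu00, Proposition 3.1]. Let $F$ be an integrable functional of a Poisson process with intensity $\lambda$, and let $\nabla_xF$ be its change when a point is added at $x$. If $\nabla_xF\le\beta$ and $\int(\nabla_xF)^2d\lambda\le s^2$ always, then
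$$\mathbb P\{F-\mathbb EF\ge r\}\le\exp\Big\{-\frac r{2\beta}\log\Big(1+\frac{\beta r}{s^2}\Big)\Big\}. \tag{2.1}$$

**Lemma 2.3.** *There is an absolute $c>0$ with the following property. Let $\Pi$ be a Poisson process with finite intensity $\lambda$. Let $U\in L^2(\lambda;\mathbb R^J)$, with $\lambda(UU^\top)$ nonsingular. Then $M=(\Pi-\lambda)(UU^\top)$ satisfies $\mathbb P\{M\succeq0\}\le e^{-cJ}$.*

*Proof.* The event is unchanged by invertible linear maps of $U$, so we first choose a position in the manner of Lewis [Lew78]. Let $\Phi(0)=0$ and $\Phi'(t)=\min(t/2,1)$. Since $\Phi(t)\ge t-1$, the function $\lambda(\Phi(U^\top SU))-\log\det S$ has a minimizer $S\succ0$. After replacing $U$ by $S^{1/2}U$, stationarity reads
$$\tfrac12B+\Sigma=I,\qquad B=\int_{|U|^2\le2}|U|^2UU^\top d\lambda,\qquad\Sigma=\int_{|U|^2>2}UU^\top d\lambda.$$
Split $M=M_1+M_2$ according to these two regions. The parts are independent and centered. Write $M_-$ for the negative part of a symmetric matrix.

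Suppose $\operatorname{tr}\Sigma\ge J/2$. The number of points with $|U|^2>2$ has mean at most $\operatorname{tr}\Sigma/2$. Compress $M_2$ to the orthogonal complement of their vectors. Since $\Sigma\preceq I$, this gives $\mathbb E\operatorname{tr}(M_2)_-\ge\operatorname{tr}\Sigma/2\ge J/4$.

Otherwise $\mathbb E\operatorname{tr}M_1^2=\operatorname{tr}B\ge J$. The fourth-moment formula for Poisson integrals gives
$$\mathbb E\operatorname{tr}M_1^4\le\int_{|U|^2\le2}|U|^8d\lambda+3\operatorname{tr}B^2\le10\operatorname{tr}B.$$
By Hölder's inequality, $\mathbb E\operatorname{tr}(M_1)_-=\frac12\mathbb E\operatorname{tr}|M_1|\ge J/7$. In both cases, Jensen's inequality yields $\mathbb E\operatorname{tr}M_-\ge J/7$.

Since $M\succeq M_1-\Sigma$, we also have $\mathbb E\operatorname{tr}M_-^2\le\operatorname{tr}B+\operatorname{tr}\Sigma^2\le2J$. Put $F=\operatorname{tr}\min(M_-,7)$, with the minimum applied to eigenvalues. The inequality $t\le\min(t,7)+t^2/28$ gives $\mathbb EF\ge J/14$.

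By interlacing of eigenvalues, adding a point lowers $F$ by an amount in $[0,\min(|U|^2,7)]$. The square of this bound has integral at most $7J$. Now $M\succeq0$ forces $F=0$, so (2.1) applied to $-F$ proves the lemma. □

## 3 Geometry of the Truncated Scores

This section constructs the cells and proves the estimates used in both halves of Theorem 1.1.

Fix a small $\alpha>0$ and take $n$ large. Constants may now depend on $\nu$, $G_0$ and $\alpha$. Let $P$ be the data law, with density $p_*=p_{G_0}$. Let $\theta_1<\dots<\theta_K$ be the atoms of $G_0$ in $\Theta$. The ratio $p_{\theta_K}/p_*$ is positive, nondecreasing and bounded on the support.

Let $S(\theta)$ be the width of $p_\theta$. By (1.1), $S\asymp\sqrt{\psi''}$ on $\{\theta\ge\theta_K\}$, so Lemma 2.2(c) applies there uniformly.

### 3.1 The Range of the Sample

Set
$$x^+=\sup\{x:P(X\ge x)\ge\alpha/n\},\qquad\psi'(\theta^+)=x^+,\qquad L_+=\int_{\theta_K}^{\theta^+}\sqrt{\psi''}.$$
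Define $x^-,\theta^-,L_-$ symmetrically, using $\theta_1$. Put $R=[x^-,x^+]$ and $L=L_++L_-$. We argue at the right end and use the mirror statements at the left end.

The exception is support $\mathbb N_0$. There $x^-=0$, and we set $\theta^-=\theta_1$ and $L_-=0$. The *half-line* $[-\infty,\theta_1]$ is treated separately. Its Fisher length is finite, because $\psi''(\theta)\le Ce^\theta$ on it.

**Lemma 3.1.** *We have $c\log\log n\le L_+\le C\log n$, and $np_*\ge c$ on $R$. With probability at least $1-4\alpha$, the sample lies in $R$ and $\Lambda_n\asymp L$.*

*Proof.* Let $x=\psi'(\theta)$ be a support point with $\theta\ge\theta_K$. For $y\ge0$, Lemma 2.2(c) gives
$$\frac{p_*(x+y)}{p_*(x)}\le e^{-(\theta-\theta_K)y}\frac{p_\theta(x+y)}{p_\theta(x)}\le Ce^{-\{\theta-\theta_K+1/(4S(\theta))\}y}.$$
By Lemma 2.2(b), the rate in braces is bounded below. Integrating in $y$ gives
$$\frac{p_*(x)}{P(X\ge x)}\ge\begin{cases}c\{1+\theta-\theta_K+1/S(\theta)\}&\text{in the continuous case},\\ c&\text{in the lattice case}.\end{cases} \tag{3.1}$$
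Hence $np_*\ge c$ on $R$, and $|x^\pm|\le C\log n$.

By (3.1) and (1.1), the upper quantiles at levels $q'<q$ are at Fisher distance at most $C(1+\log(q/q'))$. This gives $L_+\le C\log n$. With probability at least $1-2\alpha$, the maximum lies between the quantiles at levels $1/(\alpha n)$ and $\alpha/n$. So $\Lambda_n=L+O(1)$ with the stated probability.

It remains to bound $L_+$ below. For $\theta_K\le t\le\theta^+$, Lemma 2.2(b) gives
$$L_+\ge c\int_0^{t-\theta_K}\frac{ds}{s+1/S(t)}=c\log\{1+(t-\theta_K)S(t)\}.$$
Therefore
$$\mathrm{KL}(p_{\theta^+},p_{\theta_K})=\int_{\theta_K}^{\theta^+}(t-\theta_K)\psi''(t)\,dt\le CL_+e^{CL_+}.$$
The event $\{X>x^+\}$ has probability at least $c_0$ under the first law and at most $C/n$ under the second. So the divergence is at least $c\log n$. □

### 3.2 Cells of the Score Curve

Let $\Pi$ be the counting measure of the observations in $R$. Its mean is $\lambda(dx)=np_*(x)\mathbf 1_R(x)\,dx$, and $\operatorname{Var}\Pi(F)\le\lambda(F^2)$. Define
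$$s_\theta^2=n\int_R\frac{p_\theta^2}{p_*},\qquad a_\theta=\frac{p_\theta}{s_\theta p_*},\qquad w_\theta=na_\theta^2p_*\mathbf 1_R.$$
Then $\lambda(a_\theta^2)=1$. The density $w_\theta\propto e^{2\theta x}\nu^2\mathbf 1_R/p_*$ is log-concave, because $p_*/\nu$ is log-convex. Let $x_\theta$ be a mode and $\sigma_\theta$ the width. On $[\theta_1,\theta_K]$ the ratio $p_\theta/p_*$ is bounded, so there $\sigma_\theta\asymp1$ and $|x_\theta|\le C$.

Put $\epsilon=1/100$. Move outward from $\theta_K$ to $\theta^+$, and from $\theta_1$ to $\theta^-$. At the current base point $\vartheta$, cut off a closed *cell* of length $\epsilon/\sigma_\vartheta$, shortening the last cell if necessary. Cut $[\theta_1,\theta_K]$ into boundedly many cells in the same way. Number the cells $I_k$ from left to right, with $I_0$ starting at $\theta_K$.

For the cell $I_k$ with base point $\vartheta$, write
$$a_k=a_\vartheta,\qquad z=\frac{x-x_\vartheta}{\sigma_\vartheta},\qquad u=(\theta-\vartheta)\sigma_\vartheta.$$
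Then $a_\theta=a_ke^{uz}/(\int e^{2uz}w_\vartheta)^{1/2}$. By Lemma 2.2, for $\theta\in I_k$ we have $\sigma_\theta\asymp\sigma_\vartheta$ and
$$a_\theta\ge\underline a_k:=ce^{-\epsilon|z|}a_k,\qquad a_\theta+|\partial_ua_\theta|\le\bar a_k:=Ce^{2\epsilon|z|}a_k. \tag{3.2}$$

For $\theta\ge\theta_K$, put $\theta'=2\theta-\theta_K$. A right-hand cell is a *bulk cell* if $\theta'\le\theta^+$ throughout it. The first half of the bulk cells are *central*, and $k_+$ is their number. Left-hand cells are classified symmetrically.

**Lemma 3.2.** *(a) The number of right-hand cells and $k_+$ are both comparable to $L_+$.*

*(b) For $\theta\in[\theta^-,\theta^+]$, and for all $\theta\in\Theta$ in the lattice case,*
$$np_*(x)\,(\sigma_\theta+|x-x_\theta|)\ge c,\qquad x\in R. \tag{3.3}$$
*In particular, $a_\theta\le C$ on $R$.*

*(c) Uniformly over central cells, $\max_Ra_\theta\to0$ and $n/s_\theta-\lambda(a_\theta)\to0$.*

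*(d) There is $c_1>0$ such that, for all $l$,*
$$\lambda(\bar a_k\bar a_l)\le Ce^{-c_1|k-l|},\qquad n^{-1/2}\lambda\big((1+|x|)\bar a_l\big)\le Ce^{-c_1|l|}.$$
*Here $I_k$ is any cell in $[\theta_1,\theta_K]$, or in the first half of the central cells on either side.*

*Proof.* (a) Suppose $\theta\ge\theta_K$ and $\theta'\le\theta^+$. Then $na_\theta^2p_*$ is proportional to $p_{\theta'}p_{\theta_K}/p_*$. Fix a point $x_c$, lying in $R$ for large $n$, with $\int_{x<x_c}p_{\theta_K}\le c_0/4$. By stochastic monotonicity and Lemma 2.2(c), the interval $[x_c,x^+]$ has $p_{\theta'}$-mass at least $c_0/2$. Consequently
$$na_\theta^2p_*\le Cp_{\theta'}\ \text{ everywhere},\qquad w_\theta\ge cp_{\theta'}\ \text{ on }[x_c,x^+]. \tag{3.4}$$
The first bound and Lemma 2.2(a) give $\sigma_\theta\asymp S(\theta')$. So the number of bulk cells is comparable to $L_+$.

Now suppose $\theta'=\theta^++t$, where $0\le t\le\theta^+-\theta_K$. Lemma 2.2(c), applied to $p_{\theta^+}$, gives
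$$w_\theta(x)\le Cw_\theta(x^+)\,e^{-\{t+1/(4S(\theta^+))\}(x^+-x)},\qquad x\in R.$$
Integrating shows that $\sigma_\theta\le C/(t+1/S(\theta^+))$, plus $C$ in the lattice case. By Lemma 2.2(b), $\sigma_\theta\le CS(\theta^+-t)$. Hence there are $O(L_+)$ remaining cells.

(b) If $\sigma_\theta\ge c$, Lemma 3.1 suffices. This covers the lattice case and the interval $[\theta_1,\theta_K]$. So consider the continuous case with $\theta\ge\theta_K$, and put $m=\psi'(\theta_K)$.

For $m\le x\le x^+$, log-concavity of $p_{\theta_K}$, (3.1) and Lemma 2.2(b) give in turn
$$np_*(x)\ge c\,np_*(x^+)\ge c(1+\theta^+-\theta_K)\ge c/\sigma_\theta.$$
For $x<m$, note that $w_\theta$ stochastically dominates $w_{\theta_K}$. It therefore gives mass at least $c$ to $[m+c,\infty)$. Thus $x_\theta+C\sigma_\theta\ge m+c$, so $\sigma_\theta+|x-x_\theta|\ge c$, and Lemma 3.1 applies again.

Finally, $a_\theta^2=w_\theta/(np_*)$ is bounded by (3.3) and Lemma 2.2(a).

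(c) Chernoff's bound gives
$$\int_{x\ge x^+}p_{\theta'}\le\exp\Big\{-\int_{\theta'}^{\theta^+}(t-\theta')\psi''(t)\,dt\Big\}.$$
For central $\theta$ this tends to zero uniformly, since the image of each noncentral bulk cell contributes at least $c$ to the exponent. The $p_{\theta'}$-mass below $x^-$ also tends to zero.

As $a_\theta$ is nondecreasing, (3.4) gives $\alpha\,a_\theta(x^+)^2\le C\int_{x\ge x^+}p_{\theta'}\to0$. Also $n/s_\theta-\lambda(a_\theta)=n\int_{R^c}a_\theta p_*$. This tends to zero by Cauchy–Schwarz and (3.4).

(d) Differentiating the log-normalizer of $w_t$ twice gives, for $\theta<\tilde\theta$,
$$-\log\lambda(a_\theta a_{\tilde\theta})=2\int_\theta^{\tilde\theta}\min(t-\theta,\tilde\theta-t)\operatorname{Var}(w_t)\,dt.$$
For central $t$, the complement of $[x_c,x^+]$ has $p_{t'}$-mass at most $c_0/2$. So (3.4) and Lemma 2.2(c) give $\operatorname{Var}(w_t)\ge c\sigma_t^2$. Each central cell between $\theta$ and $\tilde\theta$ thus contributes at least $c$ to the integral.

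By (a), at least $c|k-l|-C$ central cells separate $I_k$ from $I_l$. Two applications of Cauchy–Schwarz and Lemma 2.2(a) give $\lambda(\bar a_k\bar a_l)\le C\lambda(a_ka_l)^{1/2}$. This proves the first bound.

For the second, $p_*\le C(p_{\theta_1}+p_{\theta_K})$ implies $n^{-1/2}(1+|x|)\le C(\bar a_0+\bar a_j)$, where $I_j$ contains $\theta_1$ and $j$ is bounded. □

## 4 Local Control of the Fit

We next show that the fitted density falls below the truth by at most a parametric amount, and that no cell carries much fitted mass.

### 4.1 Components Near the Truth

Let $\Theta_2=\{\theta\in\Theta:p_\theta/p_*\in L^2(P)\}$. This is an open interval containing $[\theta_1,\theta_K]$ and all bulk cells. Let $\Theta_0\subset\Theta_2$ be a compact interval containing $[\theta_1,\theta_K]$, with the half-line adjoined when the support is $\mathbb N_0$.

For a finite measure $H$ on $\Theta_0$, put $h=p_H/p_*-1$. Write $\|h\|$ for its $L^2(P)$ norm and $P_n$ for the empirical law.

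**Lemma 4.1.** *(a) We have $h(x)\ge-C_0\|h\|(1+|x|)$, with $C_0$ independent of $\Theta_0$.*

*(b) There is $b\in L^2(P)$, depending on $\Theta_0$, with $|h|\le\|h\|b$. Uniformly in $H$,*
$$\sqrt n\,|(P_n-P)h|\le O_{\mathbb P}(1)\|h\|,\qquad P_nh^2=(1+o_{\mathbb P}(1))\|h\|^2.$$

*Proof.* Let $\mathcal D=\prod_j(\partial_x-\theta_j)^2$. Its kernel is $\mathcal T=\operatorname{span}\{e^{\theta_jx},xe^{\theta_jx}\}$. By Rolle's theorem, a nonzero element of $\mathcal T$ has fewer than $2K$ zeros.

(a) The function $F=(p_H-p_*)/\nu$ extends smoothly to real $x$, with $\mathcal DF\ge0$. For support $\mathbb N_0$ this holds on $x>0$, and the claim at $x=0$ is immediate.

Fix $2K$ disjoint compact intervals in the interior of the support, or $2K$ positive integers in the lattice case. Each contains a point where $|F|\le C\|h\|$. The element $\tau\in\mathcal T$ interpolating $F$ at these points has coefficients $O(\|h\|)$. Hence $|\tau|\nu/p_*\le C\|h\|(1+|x|)$.

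By Lemma 2.1(b), $F\ge\tau$ outside the convex hull of the points. Two such systems with disjoint hulls cover every $x$.

(b) Let $\varphi_\theta(x)$ be the divided difference of $t\mapsto e^{tx}$ at $\theta_1,\theta_1,\dots,\theta_K,\theta_K,\theta$. Newton's formula says that $e^{\theta x}-\prod_j(\theta-\theta_j)^2\varphi_\theta(x)\in\mathcal T$. Thus $\mathcal D\varphi_\theta=e^{\theta x}$, and
$$h=\frac\nu{p_*}\Big(\tau+\int\varphi_\theta\,d\kappa(\theta)\Big),\qquad\tau\in\mathcal T,\quad\kappa\ge0.$$
By Lemma 2.1(a), such an expression vanishes on the support only if $\kappa=0$ and $\tau=0$. Compactness of $\{|\tau|+|\kappa|=1\}$ then gives $|\tau|+|\kappa|\le C\|h\|$.

For support $\mathbb N_0$, make two changes. Add $\mathbf 1_{\{0\}}$ to $\mathcal T$. For $\theta\le\theta_1-1$, use the generators $e^{\theta(x-1)}\mathbf 1_{\{x\ge1\}}$, parametrized by $e^\theta\ge0$. The vanishing argument is applied first on $x\ge2$, then at $1$, then at $0$.

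In all cases the generators, multiplied by $\nu/p_*$, form finitely many compact $C^1$ curves. These curves and their derivatives have an envelope in $L^2(P)$. This gives $b$. Bounding the supremum along each curve by an endpoint value plus the integral of the derivative gives the first empirical estimate. The uniform law of large numbers for products of generators gives the second. □

### 4.2 Mass in the Outer Cells

Call $I_k$ *outer* if $|k|>k_0$. We take $k_0$ large enough that no outer cell meets $[\theta_1,\theta_K]$. The remaining cells and the half-line, if present, form the *inner region*. Since $L_+\to\infty$ and $\sigma_\theta\asymp S(\theta')$ in the bulk, the inner region lies in a fixed set $\Theta_0$ as above.

Split a measure into an inner part $H$ and parts $G_{(k)}$ on the outer cells. Its density ratio is
$$f=\frac{p_G}{p_*}=1+h+g,\qquad g=\sum_{|k|>k_0}g_k,\qquad g_k=\frac{p_{G_{(k)}}}{p_*}.$$
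With $y_k=\int s_\theta\,dG_{(k)}$, we have $y_k\underline a_k\le g_k\le y_k\bar a_k$. For $Y\ge1$, put
$$\delta(x)=C_0Yn^{-1/2}(1+|x|).$$
For fixed $Y$, this tends to zero uniformly on $R$.

**Proposition 4.2.** *There are constants $k_0,Y$ and an event $\mathcal G$ of probability at least $1-5\alpha$ on which the sample lies in $R$ and every NPMLE satisfies*
$$-\delta\le h\le Yn^{-1/2}b,\qquad y_k\le Ye^{c_1|k|/2}\quad(|k|>k_0).$$
*Moreover, for $t\ge1$ there are events $\mathcal M_k(t)$ such that $y_k<t$ on $\mathcal G\cap\mathcal M_k(t)$, and*
$$\mathbb P(\mathcal M_k(t)^c)\le Ct^{-1/2}+CYe^{-c_1|k|}. \tag{4.1}$$

*Proof.* Work on the event that the sample lies in $R$, which has probability at least $1-2\alpha$. Maximize $\sum_i\log p_G(X_i)-n|G|$ over tuples $(H,(G_{(k)}))$ subject to the convex constraint $\|h\|\le Y/\sqrt n$. Maximizers exist by compactness. We show that none of them makes the constraint active. In this proof, $c$ and $C$ do not depend on $k_0$ or $Y$.

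Suppose a constrained maximizer has $y_k\ge t$. By Lemma 4.1(a), $f\ge1-\delta+t\underline a_k$. Outer weights are unconstrained, so every support point $\theta$ of $G_{(k)}$ satisfies
$$\lambda(a_\theta)\le\frac n{s_\theta}=\Pi\Big(\frac{a_\theta}f\Big)\le\Pi\Big(\frac{a_\theta}{1+t\underline a_k}\Big)+2\Pi(\bar a_k\delta).$$
Hence $m_k(t)\le W_k(t)+2\Pi(\bar a_k\delta)$, where
$$m_k(t)=\lambda\Big(\frac{t\underline a_k^2}{1+t\underline a_k}\Big),\qquad W_k(t)=\sup_{\theta\in I_k}\Big|(\Pi-\lambda)\Big(\frac{a_\theta}{1+t\underline a_k}\Big)\Big|.$$
Let $\mathcal M_k(t)$ be the event that this inequality fails.

By Lemma 3.2(b), $m_k(t)\ge c$ for $t\ge1$.Bound $W_k$ by its value at the base point plus the integral of its $u$-derivative. Then (3.2) and Cauchy–Schwarz give
$$\mathbb EW_k(t)^2\le C\lambda\Big(\frac{\bar a_k^2}{(1+t\underline a_k)^2}\Big)\le C\lambda\Big(\frac{\bar a_k^4}{\underline a_k^2}\Big)^{1/2}\Big(\frac{m_k(t)}t\Big)^{1/2}\le C\Big(\frac{m_k(t)}t\Big)^{1/2}.$$
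Lemma 3.2(d) gives $\mathbb E\Pi(\bar a_k\delta)\le CYe^{-c_1|k|}$. By Markov's inequality,
$$\mathbb P(\mathcal M_k(t)^c)\le Ct^{-1/2}+CYe^{-c_1|k|}/m_k(t). \tag{4.2}$$
This implies (4.1).

Take $t_k=Ye^{c_1|k|/2}$. For each fixed $k$, Lemma 3.2(c) gives $m_k(t_k)\ge ct_k$ for large $n$. Sum (4.2) over outer cells using dominated convergence, and apply Markov's inequality once more. Outside an event of probability $Ce^{-ck_0}+o(1)$, we obtain $y_k\le t_k$ for all outer cells and
$$\Pi(\delta g)\le\sum_{|k|>k_0}t_k\Pi(\bar a_k\delta)\le Y^2/100.$$
Fix $k_0$, independently of $Y$, so that the exceptional probability is eventually below $\alpha$.

Now suppose $\|h\|=Y/\sqrt n$. Moving $H$ toward $G_0$ is feasible, so optimality gives $\Pi(h/f)\ge nPh$. Also $\max_i|h(X_i)|=o_{\mathbb P}(1)$, because $b\in L^2(P)$. We use the identity
$$h\Big(1-\frac1f\Big)=\frac{h^2}{1+h}+\frac{hg}{(1+h)f}.$$
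Its last term is at least $-4\delta g$. Lemma 4.1(b) therefore gives
$$(0.96-o_{\mathbb P}(1))\,Y^2\le n(P_n-P)h\le O_{\mathbb P}(1)\,Y,$$
where the $O_{\mathbb P}(1)$ term does not depend on $Y$. For large $Y$, this is impossible outside an event of probability $\alpha$.

The constraint is thus slack, so by concavity the constrained maximizers are NPMLEs. Suppose some other NPMLE violated the constraint. The segment joining it to a constrained maximizer would then contain a maximizer with $\|h\|=Y/\sqrt n$, which we have excluded. Hence the bounds hold for every NPMLE. □

From now on $k_0$ and $Y$ are fixed, and constants may depend on them.

## 5 Support Lower Bound

Proposition 4.2 limits how much distant atoms can affect a cell. A positive empirical score therefore forces a nearby atom.

**Proposition 5.1.** *With probability at least $1-7\alpha$, every NPMLE has at least $cL$ atoms.*

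*Proof.* By symmetry, assume $L_+\ge L_-$. Let $\mathcal K$ be the set of integers in $[k_+/4,k_+/2]$, and put $Z_k=(\Pi-\lambda)(a_k)$.

By Lemma 3.2(c) and (d), the summands of $Z_k$ are uniformly small. Moreover $\operatorname{Cov}(Z_k,Z_l)=\lambda(a_ka_l)+o(1)$ uniformly on $\mathcal K$. So $(Z_k,Z_l)$ converges to a pair of independent standard normals whenever $|k-l|\to\infty$. By Chebyshev's inequality, $Z_k>1$ for at least $0.15|\mathcal K|$ indices, with probability tending to one.

For a constant $T$, call $k\in\mathcal K$ *isolated* if both of the following hold.

1. The event $\mathcal M_l(Ye^{c_1|l-k|/2})$ occurs for every $l>k/2$ with $|l-k|>T$.
2. We have
$$Yn^{-1/2}\Pi(a_kb)+Y\sum_{|l-k|>T}e^{c_1|l-k|/2}\,\Pi(a_k\bar a_l)\le\tfrac12.$$

For every $A>0$,
$$n^{-1/2}\lambda(a_kb)\le CAe^{-c_1k}+\|(b-A)_+\|.$$
Hence the first term in condition 2 has mean $o(1)$. By (4.1) and Lemma 3.2(d), each $k$ fails to be isolated with probability at most $Ce^{-cT}+o(1)$. Choose $T$ so that, with probability at least $1-\alpha$, at most $0.05|\mathcal K|$ indices fail.

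Work on $\mathcal G$. Let $k$ be isolated, and suppose that no $I_l$ with $|l-k|\le T$ contains an atom. Every outer cell has $y_l\le Ye^{c_1|l-k|/2}$. For $l>k/2$ this is condition 1, and for $l\le k/2$ it follows from $|l|\le|l-k|$. Since $D\le1$ and $1/f\ge1-h-g$,
$$\lambda(a_k)+o(1)\ge\Pi(a_k/f)\ge\Pi(a_k)-\tfrac12.$$
Thus $Z_k\le1$.

It follows that at least $0.1|\mathcal K|$ indices have an atom within $T$ cells. Each atom serves at most $2T+2$ indices, and $|\mathcal K|\asymp L$. □

## 6 Support Upper Bound

We now bound the number of zeros of $D-1$ in each cell. The only property of the fit that we use is $f\ge1-\delta$.

### 6.1 A Weighted Polynomial Inequality

The next lemma lets one polynomial serve a whole interval of parameters. It combines a Nikolskii inequality with a restricted-range estimate of the type studied in [MS85].

Let $dz$ be Lebesgue measure, or $\eta$ times counting measure on $\eta\mathbb Z$ with $\eta\le1$. Let $v^2$ be a log-concave probability density with respect to $dz$, with $v(0)=\max v=1$. Set $\rho(dz)=v(z)\,dz/(1+|z|)$.

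**Lemma 6.1.** *For $N\ge1$, every polynomial $q$ of degree at most $N$ satisfies*
$$|q(z)|\,v(z)\le CN^3e^{-c|z|/N}\rho(|q|),$$
*with absolute constants.*

*Proof.* Normalize so that $\max|q|v=1$, and let $z_*$ attain the maximum. Lemma 2.2(a) gives $v(z)\le e^{1/2-|z|/8}$.

Take a support point $z$ with $|z|\ge AN$, where $A$ is a large constant. Choose $N+1$ equally spaced support points between $0$ and $z/2$, with spacing at least $|z|/(4N)$. At each of them $v\ge v(z)^{1/2}$, by log-concavity. Lagrange interpolation gives
$$|q(z)|v(z)\le(8e)^Nv(z)^{1/2}\le e^{-|z|/32}.$$
In particular $|z_*|\le AN$. It remains to show that $\rho(|q|)\ge cN^{-3}$.

On a lattice with $\eta\ge cN^{-2}$, the point $z_*$ alone gives this. Otherwise, $v\ge c$ on the support points of some interval of length $c$. Let $B$ be the convex hull of that interval and $z_*$. By log-concavity, $v\ge cv(z_*)$ on the support points of $B$, and so $|q|\le C/v(z_*)$ there.

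Markov's inequality states that $\sup_B|q'|\le2N^2\sup_B|q|/|B|$. It first extends the bound on $|q|$ from a fine lattice to all of $B$. It then gives $|q|v\ge c$ on a subinterval of length $cN^{-2}$ containing $z_*$. □

### 6.2 Zeros in One Cell

**Lemma 6.2.** *Let $\vartheta$ satisfy (3.3). Let $N_\vartheta$ count the zeros of $D-1$ in $\Theta$ within distance $\epsilon/\sigma_\vartheta$ of $\vartheta$ that also satisfy (3.3). Then $\mathbb E[N_\vartheta\mathbf 1_{\mathcal G}]\le C$.*

*Proof.* We claim that, for every $\theta$ satisfying (3.3) and every $J\ge1$,
$$\mathbb P\{\mathcal G\text{ occurs and }D-1\text{ has more than }2J\text{ zeros within }J^{-8}/\sigma_\theta\text{ of }\theta\}\le Ce^{-cJ}. \tag{6.1}$$
Covering by $CJ^8$ such intervals gives $\mathbb P\{\mathcal G,\ N_\vartheta>CJ^9\}\le CJ^8e^{-cJ}$, which implies the lemma. In proving (6.1) we may assume that $J$ is large.

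*Reduction to a sign test.* Use the coordinate $z=(x-x_\theta)/\sigma_\theta$, with $dz=dx/\sigma_\theta$. Put
$$a=a_\theta,\qquad v^2=\sigma_\theta w_\theta,\qquad\ell=n\sigma_\theta p_*.$$
On $R$ we have $d\lambda=\ell\,dz$ and $a=v/\sqrt\ell$. By (3.3), also $\ell(z)(1+|z|)\ge c$.

The function $D(\theta+u/\sigma_\theta)-1$ is a positive multiple of $\xi(e^{uz})$, where $\xi=(a/f)\Pi-nap_*\,dx$. On $\mathcal G$,
$$\xi\le\zeta:=\frac a{1-\delta}\Pi-a\lambda.$$
Let $\mathcal B$ be the event that no real-rooted $q$ of degree at most $J$ satisfies $\zeta(q^2e^{uz})<0$ for all $|u|\le J^{-8}$. On $\mathcal G\setminus\mathcal B$ there is such a $q$, and
$$q(\partial_u)^2\xi(e^{uz})=\xi(q^2e^{uz})<0.$$
Lemma 2.1(a) then allows at most $2J$ zeros.

If $R$ consists of at most $J$ lattice points, the same conclusion follows by taking $q$ to vanish on $R$, since $\xi$ is negative outside $R$. So we may assume that $R$ has more than $J$ points. It suffices to show that $\mathbb P(\mathcal B)\le Ce^{-cJ}$.

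*Change of measure.* The event $\mathcal B$ is preserved by adding points to $\Pi$. A Poisson variable with mean $n$ is at least $n$ with probability at least $1/2$. At the cost of a factor $2$, we may therefore take $\Pi$ to be Poisson with intensity $\lambda$.

Choose $c_2>0$ so small that
$$\gamma=\frac{c_2}{\sqrt\ell\,(1+|z|)}\le\frac12\quad\text{on }R,$$
and put $\lambda'=(1-\delta)(1-\gamma)\lambda$. Let $\mathbb P'$ be the Poisson law with intensity $\lambda'$. Since $\lambda(\delta^2+\gamma^2)\le C$, the likelihood ratio of the two Poisson laws has bounded second moment under $\mathbb P'$. Hence $\mathbb P(\mathcal B)\le C\,\mathbb P'(\mathcal B)^{1/2}$. Moreover,
$$\zeta=\zeta'-c_2\rho,\qquad\zeta'=\frac a{1-\delta}(\Pi-\lambda').$$

*A polynomial with the required sign.* Apply Lemma 2.3 with $U=\{a/(1-\delta)\}^{1/2}(1,z,\dots,z^J)$, and then Lemma 2.1(c). With $\mathbb P'$-probability at least $1-e^{-cJ}$, there is a real-rooted $q$ of degree at most $J$ with
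$$\zeta'(q^2)\le0,\qquad\rho(q^2)=1.$$

*Extension to nearby parameters.* Let $q_0,\dots,q_J$ be orthonormal polynomials for $\rho$. Put $F_{ijr}=q_iq_jz^r/r!$. Lemma 6.1 gives
$$|F_{ijr}|\,v\le CJ^3(CJ)^re^{-c|z|/J}.$$
Since $\ell^{-1/2}\le C(1+|z|)^{1/2}$, the jumps and the standard deviation of $\zeta'(F_{ijr})$ are both at most $CJ^4(CJ)^r$. By Bernstein's inequality, so is its subexponential Orlicz norm. The triangle inequality then bounds the Orlicz norm of
$$\Xi=\sum_{i,j}\sum_{r\ge1}J^{-8r}|\zeta'(F_{ijr})|$$
by $C/J$. Thus $\mathbb P'\{\Xi\ge c_2/2\}\le2e^{-cJ}$.

For $|u|\le J^{-8}$, Lemma 6.1 also gives $\rho(q^2e^{uz})\ge1-C|u|J^4\ge1/2$. The coefficients of $q$ in the basis $(q_i)$ are at most one in absolute value. Outside the two exceptional events, we conclude that
$$\zeta(q^2e^{uz})\le\zeta'(q^2)+\Xi-c_2/2<0.$$
So $\mathbb P'(\mathcal B)\le Ce^{-cJ}$, which proves (6.1). □

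### 6.3 Summing Over Cells

One region is not yet covered by the cells.

**Lemma 6.3.** *If the support is $\mathbb N_0$, there is $C$ such that*
$$\mathbb P\{\mathcal G\text{ occurs and some NPMLE has more than }C\text{ atoms in }[-\infty,\theta_1]\}\le3\alpha.$$

*Proof.* For $x\in R$, put
$$d_x=\frac{\Pi(\{x\})}{(1-\delta(x))p_*(x)}-n,$$
and put $d_x=0$ otherwise. On $\mathcal G$,
$$F(\theta):=ne^{\psi(\theta)}(D(\theta)-1)=\sum_{x\ge0}\xi_xe^{\theta x},\qquad\xi_x\le\nu(x)d_x.$$

The finite-dimensional limits of $d_x/\sqrt n$ are $Z_x/\sqrt{p_*(x)}-Z+C_0Y(1+x)$. Here the $Z_x$ are independent standard normals and $Z=\sum_x\sqrt{p_*(x)}Z_x$. This sequence has limit inferior $-\infty$ almost surely. So there is a fixed $J$ such that, with probability at least $1-\alpha$, we have $d_j\le-\sqrt n$ for some $j\le J$.

The polynomial $Q(x)=x(x-1)\cdots(x-j+1)$ is nonnegative on $\mathbb N_0$. For $\theta\le-A$,
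$$e^{-j\theta}Q(\partial)F(\theta)\le-\nu(j)\sqrt n+\sum_{x>j}x^Je^{-A(x-j)}\nu(x)(d_x)_+.$$
We have $\mathbb E\,\nu(x)(d_x)_+\le C^{x+1}\sqrt n$. For large $A$, the right side is therefore negative for every $j\le J$, with probability at least $1-\alpha$. Lemma 2.1(a) then leaves at most $J+1$ atoms in $[-\infty,-A]$.

On $[-A,\theta_1]$ we have $w_\theta(0)\ge c$, and hence $\sigma_\theta\le C$. Boundedly many applications of Lemma 6.2 and Markov's inequality finish the proof. □

*Proof of Theorem 1.1.* On $\mathcal G$, every atom lies on the half-line or is a zero of $D-1$ in one of the $O(L)$ cells. By Lemmas 6.2 and 6.3 and Markov's inequality, every NPMLE has at most $CL$ atoms outside an event of probability $9\alpha$. Proposition 5.1 gives the lower bound $cL$, and Lemma 3.1 gives $\Lambda_n\asymp L$. Replacing $\alpha$ by $\alpha/20$ proves the theorem. □

*Proof of Corollary 1.2.* The general bounds are those of Lemma 3.1. All families in the table are log-concave, and the lattice ones satisfy (1.1).

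In probability, the largest absolute observation has order $\sqrt{\log n}$ in the Gaussian case, $\log n/\log\log n$ in the Poisson case, and $\log n$ in the other three. In the gamma case the smallest observation has order $n^{-1/r}$. Integrating $V^{-1/2}$ over the sample range gives the table. □

**Remark 6.4.** Suppose the NPMLE is constrained to a set $\Theta_0$ as in Section 4.1. Then the proof of Proposition 4.2 applies with $g=0$, and Lemmas 6.2 and 6.3 are needed only boundedly many times. The constrained estimator thus has $O_{\mathbb P}(1)$ atoms. For Poisson mixtures this covers every interval of means $[0,M]$ containing the true atoms. It confirms, in dimension one, the finite-mixture bound anticipated in [HSW26, Section 4].

## References

[EK95] A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.*, 32:1–37, 1995.

[GvH14] E. Gassiat and R. van Handel. The local geometry of finite mixtures. *Trans. Amer. Math. Soc.*, 366:1047–1072, 2014.

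[HSW26] Y. Han, Y. Shen, and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

[Jia26] H. Jiang. Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088, 2026.

[KS66] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[KW56] J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Stat.*, 27:887–906, 1956.

[Lew78] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63:207–212, 1978.

[Lin83] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Stat.*, 11:86–94, 1983.

[LR93] B. G. Lindsay and K. Roeder. Uniqueness of estimation and identifiability in mixture models. *Canadian J. Stat.*, 21:139–147, 1993.

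[MS85] H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? *Constr. Approx.*, 1:71–91, 1985.

[PW20] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[SA54] E. Sparre Andersen. On the fluctuations of sums of random variables II. *Math. Scand.*, 2:195–223, 1954.

[SD26] Support divergence of mixture NPMLEs under finite mixtures. Draft produced by M. Sellke with GPT-5.6, 2026.

[Wu00] L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields*, 118:427–438, 2000.

[ZV26] Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.
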